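\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\core}{core}

\title{A Short Proof of the Intersection-Class Rate for Combinatorial Multi-Access Coded Caching with Private Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the coded caching network in which every $r$-subset of $\Lambda$ access caches serves one user, who also owns a private cache. Singh, Mahesh and Rajan showed that a rate given by an alternating double sum is achievable in a parameter regime called the intersection class. We give a short proof of their theorem. Let the replication factors of the access and private caches be integers $t_a$ and $t_p\le\binom{\Lambda-t_a}{r}$. After a change of indices, the server makes one transmission for every collection of $t_p+1$ distinct $(t_a+r)$-subsets of the access caches. The number of transmissions is therefore the binomial coefficient $\binom{\binom{\Lambda}{t_a+r}}{t_p+1}$, and decoding does not use the intersection condition. In the intersection class, the double sum equals this number divided by the subpacketization. This proves the theorem and puts its rate in closed form.
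\end{abstract}

\section{Introduction}

In coded caching, a server fills the caches of a network before the requests are known, so that a single broadcast message can later serve several users. The technique is due to Maddah-Ali and Niesen \cite{MAN}, whose scheme (the MAN scheme) treats users with dedicated caches. Muralidhar, Katyal and Rajan \cite{MKR} extended it to the combinatorial multi-access network, which has $\Lambda$ caches and one user for every $r$ of them. Brunero and Elia \cite{BE} proved that extension optimal under uncoded placement when there are at least as many files as users.

Singh, Mahesh and Rajan \cite{SMR1} added a private cache to each user of this network. They called the result the combinatorial multi-access plus private (CMAP) system, and gave a scheme for one value of the private memory. In \cite{SMR2}, they allowed the private memory to vary within a regime called the intersection class. The main theorem of that paper \cite[Theorem~3]{SMR2} gives an achievable rate for this class as an alternating double sum.

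The proof in \cite{SMR2} is the only earlier one we know. It grows a transmission from a requested piece of a file by two operations, $flip$ and $swap_o$, deletes the requests just served, and repeats. To find the rate, it sorts the requests by the size of an intersection of index sets, and counts each type by inclusion--exclusion. It then counts the terms in a transmission of each type by Vandermonde's identity, and divides. The division relies on the transmissions partitioning the requests.

Our proof rests on one observation. In the index of a piece stored in the set $S$ of access caches, a user $U$ should be recorded as the union $S\cup U$. The transmissions are then indexed by \emph{all} collections of a fixed number of such unions. One formula describes the delivery, and the number of transmissions is a binomial coefficient by construction. We need neither the two operations nor the partition, and we count neither the requests nor the terms of a transmission. Inclusion--exclusion appears only at the end, to check that the double sum of \cite{SMR2} equals our closed form.

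In the intersection class, the cached pieces and the broadcast messages are those of \cite{SMR2} under different names. Our contribution is the indexing, together with the proof and the closed form that it yields. The union $S\cup U$ is the label of a transmission in \cite{MKR}, and we apply the rule of \cite{MAN} to these labels. A different way of nesting two caching schemes, for users with a private cache and a single shared cache, appears in \cite{NPR}.

\textit{Organization of the paper:} Section~\ref{sec:model} fixes the model and recalls the schemes of \cite{MAN} and \cite{MKR}. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:num} evaluates the two rate expressions on systems from \cite{SMR2}.

\textit{Notations:} We write $[n]=\{1,\dots,n\}$, and $\oplus$ stands for bitwise XOR. A $k$-subset is a subset with $k$ elements. For $n\ge0$, we put $\binom{n}{k}=0$ unless $0\le k\le n$.

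\section{System Model and Preliminaries}
\label{sec:model}

We describe the network first, and then the two schemes on which our indexing is modeled.

\subsection{System Model}

The $(\Lambda,r,M_a,M_p,N)$-CMAP system \cite{SMR1} has a server with files $W_1,\dots,W_N$ of $B$ bits each, and $\Lambda$ access caches of $M_aB$ bits each. Its users are the $K=\binom{\Lambda}{r}$ subsets $U\subseteq[\Lambda]$ of size $r$, where $1\le r\le\Lambda$. User $U$ reads every access cache $a\in U$ and its own private cache of $M_pB$ bits. A scheme has two phases.
\begin{enumerate}
\item \textit{Placement Phase:} Without knowing the demands, the server cuts each file into $F$ equal pieces, called mini-subfiles, and stores some of them uncoded in each cache. The number $F$ is the subpacketization, and $B$ is taken to be a multiple of $F$.
\item \textit{Delivery Phase:} Each user $U$ asks for a file $W_{d_U}$. The server then broadcasts $RB$ bits over an error-free link.
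\end{enumerate}

\begin{defn}
The worst-case rate $R$ is achievable with subpacketization $F$ if some such scheme lets every user recover its file from the broadcast and the caches it reads, whatever the demands are.
\end{defn}

Throughout the paper, the replication factors $t_a=\frac{\Lambda M_a}{N}$ and $t_p=\frac{KM_p}{N}$ are integers with
\begin{equation}
\label{eq:range}
0\le t_a\le\Lambda,\qquad 0\le t_p\le\binom{\Lambda-t_a}{r}.
\end{equation}
The subpacketization is
\begin{equation}
\label{eq:F}
F=\binom{\Lambda}{t_a}\binom{\binom{\Lambda-t_a}{r}}{t_p},
\end{equation}
as in \cite{SMR2}. Condition \eqref{eq:range} says only that $F\neq0$.

\subsection{The Schemes of \cite{MAN} and \cite{MKR}}

In the MAN scheme with parameter $t$, a piece of a file is indexed by the set $\cT$ of $t$ users who store it. A user $k\notin\cT$ obtains it from a transmission labeled $\cT\cup\{k\}$.

In the scheme of \cite{MKR}, a piece is indexed by the set $S$ of $t$ access caches that store it. A user $U$ disjoint from $S$ obtains it from a transmission labeled $S\cup U$.

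We combine these rules into the label $\cT\cup\{S\cup U\}$. The proofs below do not assume any result about either scheme.

\section{Main Results}
\label{sec:main}

Theorem~\ref{thm:closed} gives an achievable rate in closed form. Definition~\ref{def:class} recalls the intersection class. Theorem~\ref{thm:main} identifies the closed form with the rate of \cite{SMR2} in that class, and so proves \cite[Theorem~3]{SMR2}.

\begin{thm}
\label{thm:closed}
In a $(\Lambda,r,M_a,M_p,N)$-CMAP system with integers $t_a,t_p$ satisfying \eqref{eq:range}, the worst-case rate
\begin{equation}
\label{eq:closed}
R_0=\frac{1}{F}\binom{\binom{\Lambda}{t_a+r}}{t_p+1}
\end{equation}
is achievable with the subpacketization $F$ in \eqref{eq:F}.
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:scheme}.
\end{IEEEproof}

\begin{defn}
\label{def:class}
The system is in the intersection class if $t_p\ge1$ and
\begin{equation}
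\label{eq:class}
t_p(\Lambda-t_a-r)<r.
\end{equation}
\end{defn}

Inequality \eqref{eq:class} is a rearrangement of the hypothesis $r>\Lambda(1-\frac{M_a}{N})/(1+\frac{N}{KM_p})$ of \cite[Theorem~3]{SMR2}.

\begin{thm}
\label{thm:main}
Consider a $(\Lambda,r,M_a,M_p,N)$-CMAP system in the intersection class, with integers $t_a,t_p$ satisfying \eqref{eq:range}. Let
\begin{equation}
\label{eq:sum}
R=\sum_{i=1}^{r-1}\frac{\binom{\Lambda-t_a}{i}\,E_i}{\binom{\binom{\Lambda-t_a}{r}}{t_p}\binom{t_a+i}{t_a}},
\end{equation}
where
\begin{equation}
\label{eq:E}
E_i=\sum_{j=0}^{r-i-1}(-1)^j\binom{\Lambda-t_a-i}{j}\binom{\binom{\Lambda-t_a-i-j}{r-i-j}}{t_p+1}.
\end{equation}
Then $R=R_0$. In particular, the worst-case rate $R$ is achievable with the subpacketization $F$ in \eqref{eq:F}.
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:sum}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:main} covers every case in which \cite[Theorem~3]{SMR2} is defined. That theorem also concerns integer $t_a,t_p$, and lists the range $0\le t_p\le K$. However, its hypothesis divides by zero when $t_p=0$, and its subpacketization and the denominators in \eqref{eq:sum} vanish when $t_p>\binom{\Lambda-t_a}{r}$. Theorem~\ref{thm:closed} does include $t_p=0$, where it gives the rate $\binom{\Lambda}{t_a+r}/\binom{\Lambda}{t_a}$ of \cite{MKR}. For $t_a=0$, it gives the MAN rate $\binom{K}{t_p+1}/\binom{K}{t_p}$.
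\end{remark}

\section{Achievability Scheme and Rate Expression}
\label{sec:proof}

We prove Theorem~\ref{thm:closed} by writing down the scheme, and then deduce Theorem~\ref{thm:main}.

\subsection{Achievability Scheme}
\label{sec:scheme}

We name the objects that index the scheme, and show one transmission before treating the general case.

\begin{defn}
A \emph{block} is a $(t_a+r)$-subset of $[\Lambda]$. A \emph{family} is a set $\cH$ of $t_p+1$ distinct blocks. Its \emph{core} is $\core(\cH)=\bigcap_{H\in\cH}H$.
\end{defn}

\begin{example}
Take $\Lambda=5$, $r=3$, $t_a=1$ and $t_p=2$, as in \cite[Example~1]{SMR2}, and write subsets of $[5]$ as strings of digits. Here $F=30$. The mini-subfile $W_{n,4,\{1245,1345\}}$, for instance, is stored in access cache $4$ and in the private caches of users $125$ and $135$. The family $\{1234,1245,1345\}$ has core $14$, and its transmission is
\begin{align*}
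&W_{d_{123},4,\{1245,1345\}}\oplus W_{d_{234},1,\{1245,1345\}}\\
{}\oplus{}&W_{d_{125},4,\{1234,1345\}}\oplus W_{d_{245},1,\{1234,1345\}}\\
{}\oplus{}&W_{d_{135},4,\{1234,1245\}}\oplus W_{d_{345},1,\{1234,1245\}}.
\end{align*}
User $123$ wants the first term. It finds the right column in access cache $1$, and the rest of the left column in its private cache. The five blocks give $\binom53=10$ families, so the rate is $10/30$.
\end{example}

\textit{Placement Phase:} Cut each file $W_n$ into equal mini-subfiles $W_{n,S,\cT}$, where $S$ is a $t_a$-subset of $[\Lambda]$ and $\cT$ is a set of $t_p$ blocks that all contain $S$. Exactly $\binom{\Lambda-t_a}{r}$ blocks contain a given $S$, so each file has $F$ mini-subfiles. Store $W_{n,S,\cT}$ in the $t_a$ access caches $a\in S$, and in the private caches of the $t_p$ users $H\setminus S$, $H\in\cT$.

This rule is invariant under permutations of $[\Lambda]$, so caches of the same kind are equally loaded. Each access cache therefore holds $Nt_a/\Lambda=M_a$ files, and each private cache holds $Nt_p/K=M_p$ files.

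\textit{Delivery Phase:} For every family $\cH$, the server sends the $B/F$ bits
\begin{equation}
\label{eq:X}
X_{\cH}=\bigoplus_{\substack{S\subseteq\core(\cH)\\|S|=t_a}}\ \bigoplus_{H\in\cH}W_{d_{H\setminus S},\,S,\,\cH\setminus\{H\}},
\end{equation}
where an empty XOR is the zero string.

\textit{Decodability:} Suppose that $W_{d_U,S,\cT}$ is in none of the caches read by user $U$. Then $S\cap U=\emptyset$, and the block $H=S\cup U$ is not in $\cT$. So $\cH=\cT\cup\{H\}$ is a family whose core contains $S$, and the missing mini-subfile is the term of $X_{\cH}$ indexed by $(S,H)$. Consider any other term, indexed by $(S',H')$.
\begin{itemize}
\item If $S'\neq S$, then $S'$ meets $U$, because $S'\subseteq H=S\cup U$ and $|S'|=|S|$. The term is in an access cache of $U$.
\item If $S'=S$, then $H'\ne H$, so $H\in\cH\setminus\{H'\}$. The term is in the private cache of the user $H\setminus S=U$.
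\end{itemize}
User $U$ cancels these terms from $X_{\cH}$ and obtains $W_{d_U,S,\cT}$.

\textit{Rate Characterization:} There are $\binom{\Lambda}{t_a+r}$ blocks, and one transmission for every set of $t_p+1$ of them. The rate is $R_0$, which proves Theorem~\ref{thm:closed}.\hfill$\blacksquare$

\subsection{The Rate in the Intersection Class}
\label{sec:sum}

To prove Theorem~\ref{thm:main}, we show that $FR$ is the number of families. Since $\binom{\Lambda}{t_a}\binom{\Lambda-t_a}{i}=\binom{\Lambda}{t_a+i}\binom{t_a+i}{t_a}$, equation \eqref{eq:sum} reads
\begin{equation}
\label{eq:FR}
FR=\sum_{i=1}^{r-1}\binom{\Lambda}{t_a+i}E_i.
\end{equation}

Every core has size $t_a+i$ for some $1\le i\le r-1$. Indeed, start from one block of the family and intersect it with the other $t_p\ge1$ blocks. At least one element is lost, because the blocks are distinct and of equal size. Each block omits $\Lambda-t_a-r$ elements of $[\Lambda]$, so fewer than $r$ elements are lost in all, by \eqref{eq:class}.

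Now fix a $(t_a+i)$-subset $C$ of $[\Lambda]$. For a $j$-subset $J$ of $[\Lambda]\setminus C$, exactly $\binom{\Lambda-t_a-i-j}{r-i-j}$ blocks contain $C\cup J$. Hence $\binom{\binom{\Lambda-t_a-i-j}{r-i-j}}{t_p+1}$ families have a core containing $C\cup J$, and this number is zero for $j\ge r-i$. By inclusion--exclusion over $J$, exactly $E_i$ families have core equal to $C$.

Thus \eqref{eq:FR} counts every family once, according to its core. So $R=R_0$, and Theorem~\ref{thm:main} follows from Theorem~\ref{thm:closed}.\hfill$\blacksquare$

\begin{remark}
The mini-subfile written $W_{n,S,T_1,\dots,T_{t_p}}$ in \cite{SMR2} is our $W_{n,S,\cT}$ with $\cT=\{S\cup T_1,\dots,S\cup T_{t_p}\}$. Both operations of \cite{SMR2} preserve the family $\cT\cup\{S\cup U\}$ of a request by user $U$. The operation $flip$ produces the inner sum of \eqref{eq:X}, and $swap_o$ produces the other choices of $S$ in the outer sum. The two decoding cases are accordingly those of \cite{SMR2}. In Section~\ref{sec:sum}, the lower bound on the size of a core corresponds to one direction of \cite[Claim~1]{SMR2}, and the inclusion--exclusion step is the one from which $E_i$ arises in that paper. Neither is needed to construct the scheme or to find its rate.
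\end{remark}

\section{Numerical Comparisons}
\label{sec:num}

Table~\ref{tab:num} evaluates both expressions for the number of transmissions on four systems considered in \cite{SMR2}. The second column lists the nonzero terms of \eqref{eq:FR} in increasing order of $i$. In each row, they add up to the binomial coefficient in \eqref{eq:closed}.

\begin{table}[ht]
\centering
\caption{Number of transmissions in the intersection class}
\label{tab:num}
\footnotesize
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{cccc}
\toprule
$(\Lambda,r,t_a,t_p)$ & Terms of \eqref{eq:FR} & $FR_0$ & $F$\\
\midrule
$(5,3,1,2)$ & $10$ & $\binom{5}{3}=10$ & $30$\\
$(10,8,1,2)$ & $120$ & $\binom{10}{3}=120$ & $360$\\
$(10,7,1,1)$ & $630{+}360$ & $\binom{45}{2}=990$ & $360$\\
$(10,7,1,2)$ & $3150{+}7560{+}3360{+}120$ & $\binom{45}{3}=14190$ & $6300$\\
\bottomrule
\end{tabular}
\end{table}

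Outside the intersection class, $R_0$ remains achievable but need not be the best known rate. For $(\Lambda,r,t_a,t_p)=(5,2,1,1)$, it equals $3/2$, whereas \cite[Example~2]{SMR1} achieves $4/3$.

\section{Conclusions}

Recording a user $U$ as the block $S\cup U$ turns the scheme of \cite{SMR2} into one transmission for each set of $t_p+1$ blocks. This gives a short proof of the main theorem of \cite{SMR2}, with the same hypothesis, rate and subpacketization. It also shows that, throughout the intersection class, the double sum in that theorem has the closed form \eqref{eq:closed}.

\end{document}
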